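# Degenerate Subpopulations of the Minimum Wasserstein Distance Estimator under Normal Mixtures of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a finite normal mixture becomes unbounded when a subpopulation collapses onto one observation. The minimum Wasserstein distance estimator (MWDE) is attractive because it is well defined and consistent without a penalty. How far does this protection against collapse extend? We answer this question for the 2-Wasserstein distance, when $K$ normal subpopulations are fitted to $N$ observations from a fixed univariate finite normal mixture. If $K\le N$ and $K/(\log N)^3\to\infty$, then with probability tending to one the number of subpopulations with zero variance is of exact order $K/\log(eN/K)$, at every global minimum. Each of them sits on a single observation. The $L_2$ loss is then infinite. Its expectation is infinite for every sample size and every $K\ge2$, even when the order is correct. In total variation, and for $K$ between the true order and $N$, the MWDE is consistent if and only if $K/N\to0$.

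## 1 Introduction

Let $f_0$ be the standard normal density. Write $F(\cdot|\mu,\sigma)$ for the normal distribution with location $\mu$ and scale $\sigma\ge0$, which is a point mass when $\sigma=0$. A mixing distribution $G=\sum_k w_k\{(\mu_k,\sigma_k)\}$ defines the finite normal mixture
$$F(\cdot|G)=\sum_k w_kF(\cdot|\mu_k,\sigma_k).$$
We always list distinct support points with positive weights, and $\mathbb G_K$ is the set of mixing distributions with at most $K$ of them. A subpopulation is *degenerate* if its scale is zero. Let $A(G)$ be the number of degenerate subpopulations and $\omega(G)$ their total weight.

The true mixture $F^*=F(\cdot|G^*)$ is fixed throughout. It has $K^*$ subpopulations, none degenerate, and density $f^*$. Let $x_1<\dots<x_N$ be the ordered values of an independent sample from $F^*$, with empirical distribution $F_N$. A minimum Wasserstein distance estimator (MWDE) of order $K$ is any
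$$\hat G\in\operatorname*{arg\,min}_{G\in\mathbb G_K}W_2\big(F_N,F(\cdot|G)\big).$$

Likelihood methods have to keep the scales away from zero. They do so through a penalty (Chen et al., 2008) or through a constraint, as in the mixture sieves of Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). Zhang and Chen (2021) studied the MWDE as an alternative that needs neither. They proved that it exists once zero scales are admitted, and that it is consistent when the order is fixed and known. On this basis they regarded degenerate subpopulations as harmless, and they assessed the estimator by the mean $L_2$ distance between the fitted and true densities.

Other studies of minimum Wasserstein estimation in fixed parametric models include Bassetti and Regazzini (2005), Bernton et al. (2019), Amari and Matsuda (2020) and García Trillos et al. (2025). Lasserre (2024) computes closest normal mixtures whose parameters lie in a compact set. We know of no earlier result on how many subpopulations of the MWDE degenerate.

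When a mixture is used to approximate a density, its order grows with the sample size. Can the consistency theorem be extended to this setting, and to the density itself? Our main result is that, if $K\le N$ and $K/(\log N)^3\to\infty$, then with probability tending to one every MWDE satisfies
$$A(\hat G)\asymp N\omega(\hat G)\asymp\frac{K}{\log(eN/K)}.$$
A polylogarithmic order therefore already rules out consistency in $L_2$. For $K^*\le K\le N$, we also find that consistency in total variation holds exactly when $K=o(N)$. Finally, degeneracy has positive probability for every $N$ and every $K\ge2$, so the mean $L_2$ distance is then infinite.

Section 2 first derives optimality conditions that force a scale to be exactly zero. It then shows that the fitting problem nearly separates over blocks of order statistics, and uses both facts to count the degenerate subpopulations. Section 3 gives the consequences for the two performance measures, and Section 4 concludes. Two approximation lemmas are proved in the Appendix.

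## 2 Wasserstein Distance and Degenerate Subpopulations

The letters $c$ and $C$ denote positive constants that depend at most on $G^*$ and may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.1 Wasserstein Distance and Normal Mixtures

It is convenient to give each observation mass one. For finite measures $\alpha,\beta$ on $\mathbb R$ with the same mass $M$, let $\mathbb W(\alpha,\beta)$ be the smallest value of $\int(x-y)^2d\pi$ over their couplings $\pi$. Let $q_\alpha(u)=\inf\{x:\alpha(-\infty,x]\ge u\}$. The first two facts below are standard (Villani, 2003).

**Property 1.** $\mathbb W(\alpha,\beta)=\int_0^M(q_\alpha-q_\beta)^2du$, and $\mathbb W^{1/2}$ satisfies the triangle inequality.

**Property 2.** $\mathbb W(\sum_i\alpha_i,\sum_i\beta_i)\le\sum_i\mathbb W(\alpha_i,\beta_i)$.

**Property 3.** A linear combination of $m$ normal densities changes sign at most $2(m-1)$ times.

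Kalai et al. (2010) show that a nontrivial combination with distinct variances has at most $2(m-1)$ zeros. Property 3 follows because sign changes survive a small perturbation of the variances.

An *$m$-mixture* is a nonnegative combination of at most $m$ normal distributions, possibly degenerate. A *rank interval* is a set $B=(a,b]$ with integers $0\le a<b\le N$, and $|B|=b-a$. Define
$$d_B(m)=\inf\Big\{\mathbb W\Big(\sum_{n\in B}\delta_{x_n},\beta\Big):\ \beta\text{ is an $m$-mixture of mass }|B|\Big\},$$
and write $d(m)=d_{(0,N]}(m)$. Thus $d(K)=NW_2^2(F_N,F(\cdot|\hat G))$.

### 2.2 Optimality Conditions of the MWDE

The results of this subsection hold for any distinct observations. Let $K<N$ and fix an MWDE $\hat G=\sum_kw_k\{(\mu_k,\sigma_k)\}$. Let $\nu$ be the fitted mixture multiplied by $N$, so that subpopulation $k$ has mass $Nw_k$. Put $q=q_\nu$ and $\xi_n=q(n)$ for $0<n<N$, with $\xi_0=-\infty$ and $\xi_N=\infty$. The error on a rank interval is
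$$e(B)=\int_B\{q(u)-x_{\lceil u\rceil}\}^2du.$$

Let $U$ be uniform on $(0,N)$, and set $X=x_{\lceil U\rceil}$ and $Y=q(U)$. Draw a subpopulation label from its posterior distribution given $Y$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on label $k$. Under $\mathbb P_k$, the law of $Y$ is $F_k=F(\cdot|\mu_k,\sigma_k)$.

We also need the Kantorovich potentials. Define $\psi_1,\dots,\psi_N$ up to a common constant, and then $\phi$, by
$$\psi_{n+1}-\psi_n=(x_{n+1}-x_n)(x_n+x_{n+1}-2\xi_n),\qquad \phi(y)=\min_n\{(y-x_n)^2-\psi_n\}.\tag{1}$$
The $(n+1)$th function in this minimum exceeds the $n$th by $2(x_{n+1}-x_n)(\xi_n-y)$. Hence the $n$th function attains the minimum on $[\xi_{n-1},\xi_n]$, and
$$\phi(Y)=(Y-X)^2-\psi_{\lceil U\rceil}.\tag{2}$$
With $\alpha=\sum_n\delta_{x_n}$, every measure $\beta$ of mass $N$ therefore satisfies
$$\mathbb W(\alpha,\beta)\ge\int\phi\,d\beta+\sum_n\psi_n,\quad\text{with equality for }\beta=\nu.\tag{3}$$
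The construction (1)–(3) does not use the optimality of $\nu$.

The first conclusion of the next lemma adapts the centroid condition of Lloyd (1982).

**Lemma 2.1.** *The MWDE has the following properties.*

1. *We have $|\mu_k|,\sigma_k\le\max_n|x_n|$. If $\sigma_k>0$ and $Z=(Y-\mu_k)/\sigma_k$, then $\sigma_k=\mathbb E_k(XZ)$.*
2. *If $\sigma_k=0$, then $\mu_k=x_n$ for some $n$, and $\{u:q(u)=x_n\}\subset(n-1,n]$ up to a null set. In particular $Nw_k\le1$.*
3. *The constant in (1) can be chosen so that $\mathbb E_k\phi(Y)=0$ for all $k$.*

*Proof.* If $\sigma_k=0$, take $Z$ to be standard normal and comonotone with $X$ under $\mathbb P_k$. In either case $Y=\mu_k+\sigma_kZ$ on label $k$. Replacing this by $\mu+\sigma Z$, for any real $\mu,\sigma$, couples $F_N$ with another $K$-mixture. Hence $(\mu_k,\sigma_k)$ minimizes $\mathbb E_k(X-\mu-\sigma Z)^2$, which gives $\mu_k=\mathbb E_kX$ and $\sigma_k=\mathbb E_k(XZ)$. Conclusion 1 follows.

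Two nonconstant comonotone variables have positive covariance. So $\sigma_k=0$ forces $X=\mu_k$ almost surely under $\mathbb P_k$, which proves Conclusion 2.

The degenerate subpopulations thus have total mass at most $K<N$. Some subpopulation must have positive scale, so $\nu$ has full support and $q$ is continuous. Let $\nu_\epsilon=\nu+\epsilon(F_j-F_k)$ for small $\epsilon>0$. Let $\phi_\epsilon$ be its potential, with the same value of $\psi_1$. By optimality, and by (3) for $\nu_\epsilon$,
$$0\le\mathbb W(\alpha,\nu_\epsilon)-\mathbb W(\alpha,\nu)\le\epsilon\int\phi_\epsilon\,d(F_j-F_k).$$
Since $q$ is continuous, the quantiles of $\nu_\epsilon$ converge to those of $\nu$ as $\epsilon\to0$. Hence $\phi_\epsilon\to\phi$ uniformly, and $\mathbb E_j\phi(Y)\ge\mathbb E_k\phi(Y)$. Exchanging $j$ and $k$ proves Conclusion 3. ∎

Given $h>0$, call subpopulation $k$ *tight at $n$* if
$$|\mu_k-x_n|\le3h,\qquad\sigma_k\le h,\qquad\mathbb E_k(X-Y)^2\le h^2.$$
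Let $t_n$ be the total mass of the subpopulations that are tight at $n$. The next lemma turns a small scale into a zero scale.

**Lemma 2.2.** *Suppose that $|x_i-x_n|\ge100h$ and $t_i>0$ for each $i\in\{n-1,n+1\}\cap[1,N]$. Then any subpopulation tight at $n$ is the point mass at $x_n$.*

*Proof.* Normalize the potentials as in Lemma 2.1. If subpopulation $j$ is tight at a neighbour $i$, then
$$0=\mathbb E_j\phi(Y)\le\mathbb E_j(Y-x_i)^2-\psi_i.$$
Hence $\psi_i\le10h^2$.

Let $k$ be tight at $n$. Then $\mathbb E_k(Y-x_n)^2\le10h^2$ and $\mathbb E_k(X-x_n)^2\le25h^2$. By Chebyshev's inequality, the event $\{X=x_n,\ |Y-x_n|\le5h\}$ has positive probability. So some $y_0\in[\xi_{n-1},\xi_n]$ lies within $5h$ of $x_n$. By (1) and (2),
$$-\psi_n\le\phi(y_0)\le(y_0-X)^2-\psi_{\lceil U\rceil}\le(y_0-X)^2+\phi(Y).$$
Taking $\mathbb E_k$ gives $\psi_n\ge-100h^2$.

If $n<N$ and $g=x_{n+1}-x_n$, then (1) yields
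$$\xi_n-x_n=\frac g2+\frac{\psi_n-\psi_{n+1}}{2g}\ge49h.$$
In the same way $x_n-\xi_{n-1}\ge49h$. Thus $X\ne x_n$ implies $|Y-\mu_k|\ge46h$. If $\sigma_k$ were positive, the Cauchy–Schwarz inequality would give
$$\sigma_k=\mathbb E_k\{(X-x_n)Z\}\le\frac{\sigma_k}{46h}\,\mathbb E_k\{|X-x_n|Z^2\}\le\frac{5\sqrt3}{46}\,\sigma_k,$$
which is impossible. Hence $\sigma_k=0$, and $\mu_k=x_n$ by Lemma 2.1. ∎

Tight subpopulations must be present wherever isolated observations are fitted accurately.

**Lemma 2.3.** *Let $\mathcal I\subset\{1,\dots,J\}$, where $J\le N$. Suppose that the points $x_n$, $n\in\mathcal I$, are more than $6h$ apart, and that no observation is at a distance in $(h/2,4h)$ from any of them. If $J<N$, suppose also that $N$ is large, $\max_n|x_n|\le N$, $h\ge N^{-2}$, and $\xi_J\ge x_n+2h\log N$ for all $n\in\mathcal I$. Then, with an absolute constant $C_0$,*
$$\sum_{n\in\mathcal I}(1-t_n)_+\le C_0\,e((0,J])/h^2.$$

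*Proof.* Write $e=e((0,J])$. For $n\in\mathcal I$ let
$$I_n=[x_n-h,x_n+h],\qquad D_n=\{y:h<|y-x_n|\le3h\}.$$
Call subpopulation $k$ *near $n$* if $|\mu_k-x_n|\le3h$ and $\sigma_k\le h$.

If $k$ is not near $n$, then $F_k(I_n)\le\exp(18)F_k(D_n)$. Indeed, when $|\mu_k-x_n|>3h$, either $F_k(I_n)=0$ or the density of $F_k$ is monotone on $I_n\cup D_n$. In the remaining case $\sigma_k>h$, and the density varies on this set by a factor of at most $\exp(18)$.

Let $t_n'$ be the mass of the subpopulations that are near $n$ but not tight at $n$. Splitting $(n-1,n]$ according to whether $q(u)\in I_n$ gives
$$1\le e((n-1,n])/h^2+\exp(18)\,\nu(D_n)+t_n+t_n'.\tag{4}$$
The sets $D_n$ are disjoint, lie to the left of $\xi_J$, and are at distance at least $h/2$ from all observations. Hence $\sum_n\nu(D_n)\le4e/h^2$.

If $k$ is near some $n\in\mathcal I$, then $\mathbb E_k\{(X-Y)^2;U>J\}\le h^2/2$. This is trivial for $J=N$. For $J<N$ it follows from the Cauchy–Schwarz inequality, because $\mathbb E_k(X-Y)^4\le CN^4$ and
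$$\mathbb P_k(U>J)\le\mathbb P_k(Y\ge\mu_k+h\log N)\le\exp\{-(\log N)^2/2\}.$$
A subpopulation counted in $t_n'$ therefore has $\mathbb E_k\{(X-Y)^2;U\le J\}>h^2/2$. It is counted for only one $n$, so $\sum_nt_n'\le2e/h^2$. Summing the bounds on $(1-t_n)_+$ given by (4) completes the proof. ∎

### 2.3 Fitting Blocks of Order Statistics

Normal subpopulations overlap, so the fit in one region cannot be changed freely. The following lemma separates regions at the price of a few more subpopulations. Its proof is in the Appendix.

**Lemma 2.4.** *There is an integer $P=O((\log N)^2)$ with the following property for all large $N$. Let $\beta$ be a finite normal mixture of mass at most $2N$, with all $|\mu_k|,\sigma_k\le N$. Let $-\infty\le s\le t\le\infty$, and suppose that at most $m$ subpopulations have their location in $(s,t)$. If a finite measure $\beta'$ agrees with $\beta$ on $(s,t)$ and vanishes outside $[s,t]$, then some $(m+P)$-mixture $\beta''$ of the same mass has $\mathbb W(\beta',\beta'')\le N^{-20}$.*

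Suppose that $\max_n|x_n|\le N$. For an MWDE and a rank interval $B=(a,b]$, let $m(B)$ be the number of subpopulations with $\xi_a<\mu_k\le\xi_b$. Both $m(B)$ and $e(B)$ are additive in $B$. Apply Lemma 2.4 with $\beta=\nu$, taking $\beta'$ to be the image under $q$ of Lebesgue measure on $B$. Since $e(B)\le CN^3$, the triangle inequality gives
$$d_B\big(m(B)+P\big)\le e(B)+N^{-5}.\tag{5}$$

We now choose the blocks. Assume that $K\le N$ and $K/(\log N)^3\to\infty$. Put
$$\lambda=\log(eN/K),\qquad J=\lfloor K/(1000\lambda)\rfloor,$$
and let $L$ be the largest integer with $2^{L+1}J\le N$. For large $N$,
$$\lambda\le L\le14\lambda,\qquad24LJ\le K\le2000LJ,\qquad J/(\log N)^2\to\infty.\tag{6}$$
In particular $P=o(J)$.

The two *end blocks* are $(0,J]$ and $(N-J,N]$. For $0\le i\le L-2$, level $i$ consists of the two rank intervals $(2^iJ,2^{i+1}J]$ and $(N-2^{i+1}J,N-2^iJ]$. Level $L-1$ is the remaining central interval. Split each interval of level $i$, as evenly as possible, into $\lceil\{L/(L-i)\}^{1/2}\rceil$ *inner blocks*. There are at most $8L$ blocks in all. Since $L/(L-i)\le1+i$, level $i$ has at most $C(1+i)^{1/2}$ blocks, and each has size
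$$|B|\asymp2^iJ\{(L-i)/L\}^{1/2}\ge2^iJ(1+i)^{-1/2}.\tag{7}$$

These sizes make all inner blocks cover comparable lengths on the real line. To see this, let $Q$ be the quantile function of $F^*$. One subpopulation dominates each tail, so Mills' ratio gives
$$Q'(t)\asymp\{\bar t\sqrt{\log(1/\bar t)}\}^{-1},\qquad\bar t=\min(t,1-t).$$
Let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard exponential variables with partial sums $\Gamma_n$. We may represent the sample as
$$x_n=H(\Gamma_n),\qquad H(v)=Q(v/\Gamma_{N+1}).$$
Write $\bar n=\min(n,N-n)$, and apply the strong law of large numbers from both ends of the sample. With probability tending to one, we have $\max_n|x_n|\le N$, $\Gamma_{N+1}\le2N$, and
$$H'(v)\asymp\{\bar n\sqrt{\log(N/\bar n)}\}^{-1}\quad\text{for all }v\in[\Gamma_{n-1},\Gamma_n]\text{ with }\bar n\ge\log N.\tag{8}$$
On level $i$ we have $\bar n\asymp2^iJ$ and $\log(N/\bar n)\asymp L-i$. So for each inner block $B=(a,b]$,
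$$H'(v)\asymp(|B|\sqrt L)^{-1},\qquad v\in[\Gamma_a,\Gamma_b].\tag{9}$$

The next lemma is also proved in the Appendix.

**Lemma 2.5.** *Let $m=m_N\ge J$ be a deterministic sequence of integers. With probability tending to one, the following hold for all inner blocks $B$, with constants that do not depend on the sequence.*

1. *$\gamma(B):=\sum_{n\in B}(x_n-x_{n-1})^2\le C/(L|B|)$.*
2. *$d_B(m)\le C/(Lm)$.*
3. *$d_B(m)\ge c/(Lm)$ whenever $|B|\ge Cm$.*

Conclusion 2 also holds for the end blocks, where $d_B(J)=0$.

### 2.4 Number of Degenerate Subpopulations

**Theorem 2.1.** *Let $F^*$ be a univariate finite normal mixture with positive scales. There are constants $0<c<C<\infty$, depending only on $G^*$, with the following property. If $K=K_N\le N$ and $K/(\log N)^3\to\infty$, then with probability tending to one every MWDE of order $K$ satisfies*
$$\frac{cK}{\log(eN/K)}\le N\omega(\hat G)\le A(\hat G)\le\frac{CK}{\log(eN/K)}.$$

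*Proof.* If $K=N$, the fitted mixture is $F_N$ and the claim is immediate. Let $K<N$. The middle inequality follows from Lemma 2.1, so it remains to show that $N\omega(\hat G)\ge cJ$ and $A(\hat G)\le CJ$. We work on the intersection of finitely many events whose probabilities tend to one. None of them depends on the choice of MWDE.

*Step 1: every block has a small error.* Let $B^*$ be a block with the largest $m(B^*)$. By (6), the number of subpopulations counted in the other blocks is at most
$$K\{1-1/(8L)\}\le K-3J.$$
Given any block $B$, refit each of $B$ and $B^*$ with a $J$-mixture. The remaining ranks form at most three intervals, to which we apply (5). This uses at most $K-3J+2J+3P\le K$ subpopulations. By Property 2 and the optimality of $\hat G$,
$$e(B)\le d_B(J)+d_{B^*}(J)+3N^{-5}\le\frac C{LJ}.\tag{10}$$

*Step 2: the lower bound.* Let $j=\lfloor\eta J\rfloor$, where the constant $\eta\in(0,1/8)$ is chosen below, and let
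$$h=c_0\{j\sqrt{\log(N/j)}\}^{-1}.$$
Let $\mathcal I$ consist of the indices $n\in(j,2j]$ for which both gaps next to $x_n$ are at least $100h$. By (8) and the law of large numbers, we can choose $c_0>0$, independently of $\eta$, so that with probability tending to one
$$|\mathcal I|\ge j-j/50,\qquad x_{4j}-x_{2j}\ge jh.$$

We claim that $\xi_J\ge x_{2j}+2h\log N$. Otherwise, since $j/\log N\to\infty$, we would have $x_{\lceil u\rceil}-q(u)\ge jh/2$ throughout $(J/2,J]$. This would give $e((0,J])\ge cJ/\log N$, contrary to (10).

Lemma 2.3 now applies. Together with (10), it yields
$$\sum_{n\in\mathcal I}(1-t_n)_+\le\frac{Cj^2\log(N/j)}{LJ}\le C\eta\log(1/\eta)\,j.$$
Fix $\eta$ so that the right side is at most $j/100$. Then all but at most $j/25$ of the indices in $(j,2j]$ belong to $\mathcal I$ and have $t_n\ge1/2$. At least $j-3j/25-2\ge j/2$ indices share this property with both their neighbours. By Lemma 2.2, each of these observations carries a degenerate subpopulation of mass at least $1/2$. Hence $N\omega(\hat G)\ge j/4\ge cJ$.

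For the upper bound we may assume that $L$ exceeds any given constant, since otherwise $A(\hat G)\le K\le CJ$.

*Step 3: giving up subpopulations is costly.* We show that there are positive constants $c_1,C_1$ such that
$$d(K')\ge d(K)+\frac{c_1}{LJ}\qquad\text{whenever }1\le K'\le K-C_1J.\tag{11}$$
In this step only, $e(\cdot)$ and $m(\cdot)$ refer to an MWDE of order $K'$. At least $L/3$ blocks have level at least $L/2$. One of them, say $B$, has $m(B)\le3K/L\le6000J$. For large $L$, (7) shows that $B$ is large enough for Conclusion 3 of Lemma 2.5 with $m=6001J$. By (5), for some constant $c_1>0$,
$$e(B)\ge d_B(6001J)-N^{-5}\ge\frac{3c_1}{LJ}.$$
By Conclusion 2 of that lemma, there is an integer constant $C_2$ with $d_B(C_2J)\le c_1/(LJ)$. Refit $B$ with a $C_2J$-mixture and apply (5) on both sides of it. We obtain
$$d(K'+C_2J+2P)\le d(K')-\frac{2c_1}{LJ}+2N^{-5}.$$
This proves (11) with $C_1=C_2+1$.

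*Step 4: point masses away from the extremes are cheap to merge.* Return to the MWDE of order $K$. For a constant $i_0<L$, let $\mathcal R=(2^{i_0}J,N-2^{i_0}J]$ be the union of the levels $i\ge i_0$. List in increasing order the degenerate subpopulations whose observations have ranks in $\mathcal R$. Group them into consecutive pairs, leaving out at most one. In each pair, move the mass of the left member to the right member. Each pair then saves one subpopulation.

Consider a pair located at $x_a<x_b$. By Lemma 2.1, the left member occupies ranks $(u,u+w]\subset(a-1,a]$, and the ranks of the right member begin at some $u'\in[b-1,b)$. After the move, the quantile function at $v$ equals
$$q(v+w)\ \text{ for }v\in(u,u'-w],\qquad x_b\ \text{ for }v\in(u'-w,u'].$$
This pair changes nothing outside $(u,u']$, and these intervals are disjoint for different pairs.

Put $g(v)=x_{\lceil v\rceil}-x_{\lceil v\rceil-1}$. Since $w\le1$, the new error on $(u,u']$ is at most
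$$\int_{u+w}^{u'}\big\{|q(v)-x_{\lceil v\rceil}|+g(v)\big\}^2dv+(x_b-x_{b-1})^2.$$
Sum over the pairs and apply the Cauchy–Schwarz inequality within each block. By (7), (10) and Lemma 2.5, the total error increases by at most
$$2\sum_{B\subset\mathcal R}\Big[\{e(B)\gamma(B)\}^{1/2}+\gamma(B)\Big]\le\frac C{LJ}\sum_{B\subset\mathcal R}\Big(\frac J{|B|}\Big)^{1/2}\le\frac C{LJ}\sum_{i\ge i_0}(1+i)2^{-i/2}.$$
Fix $i_0$ so that this is smaller than $c_1/(LJ)$. By (11), there are fewer than $C_1J$ pairs. Only $2^{i_0+1}J$ observations have ranks outside $\mathcal R$, so
$$A(\hat G)\le2C_1J+1+2^{i_0+1}J\le CJ.\qquad∎$$

Zhang and Chen (2021) compute the MWDE after substituting $\sigma_k=\exp(\tau_k)$. On the event in Theorem 2.1, the resulting unconstrained problem has no global minimizer.

## 3 Performance of the MWDE as a Density Estimator

For any $K\ge K^*$, the argument of Zhang and Chen (2021) gives
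$$W_2(F(\cdot|\hat G),F^*)\le2W_2(F_N,F^*).$$
The fitted mixture is therefore consistent in $W_2$ however fast the order grows. We now consider two measures that are sensitive to the density.

### 3.1 Performance under the $L_2$ Distance

Let $L_2(\hat G)$ be the $L_2$ distance between the fitted density and $f^*$. For a fit with a degenerate subpopulation we set $L_2(\hat G)=\infty$, which is the limiting value as a scale tends to zero.

**Theorem 3.1.** *Let $F^*$ be as in Theorem 2.1.*

1. *If $K\le N$ and $K/(\log N)^3\to\infty$, then with probability tending to one every MWDE has $L_2(\hat G)=\infty$.*
2. *For every $N\ge1$ and $K\ge2$, there is positive probability that every MWDE has a degenerate subpopulation. In particular, $\mathbb E\,L_2(\hat G)=\infty$.*

*Proof.* Conclusion 1 follows from Theorem 2.1. In Conclusion 2, the fitted mixture is $F_N$ if $N\le K$, so let $N>K$. Choose $h\ge2$ with $h^2>C_0N$. With positive probability,
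$$0<x_1<\dots<x_{N-1}<1,\qquad x_N>101h.$$
On this event, point masses at $0$ and $x_N$ show that $d(K)\le N$. Lemma 2.3, with $J=N$ and $\mathcal I=\{N-1,N\}$, gives $t_{N-1}>0$ and $t_N>0$. By Lemma 2.2, the fit has a point mass at $x_N$. ∎

When $K=K^*$, the consistency theorem of Zhang and Chen (2021) implies that the probability of degeneracy tends to zero. Conclusion 2 is thus compatible with their finite simulation averages. It shows that for $K\ge2$ their theorem cannot be strengthened to any bound on the mean $L_2$ distance.

### 3.2 Performance under the Total Variation Distance

Let $\mathrm{TV}(\hat G)$ be the total variation distance between $\hat F=F(\cdot|\hat G)$ and $F^*$.

**Theorem 3.2.** *Let $F^*$ be as in Theorem 2.1, and let $K^*\le K=K_N\le N$. For any choice of MWDE, $\mathrm{TV}(\hat G)\to0$ in probability if and only if $K/N\to0$.*

*Proof.* We always have $\mathrm{TV}(\hat G)\ge\omega(\hat G)$. Suppose that $K/N$ is bounded away from zero along a subsequence. By Theorem 2.1, so is $\omega(\hat G)$, with probability tending to one. This proves necessity.

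Now let $K/N\to0$ and write $W=W_2(F_N,\hat F)$. We first show that $KW\to0$ in probability. Along the indices with $K>(\log N)^4$, summing (10) over the blocks gives $d(K)\le C/J$ with probability tending to one. Hence
$$K^2W^2\le C\,\frac KN\log\frac{eN}K\to0.$$
Along the other indices we use $W\le W_2(F_N,F^*)$. This suffices because $\mathbb E\,W_2^2(F_N,F^*)=O(N^{-1/2})$ for any distribution on $\mathbb R$ with a finite fifth moment (Fournier and Guillin, 2015, Theorem 1).

Next we reduce total variation to unions of intervals, a device used for normal mixtures by Li and Schmidt (2017). By Property 3, $\mathrm{TV}(\hat G)=\hat F(S)-F^*(S)$ for a union $S$ of at most $4K$ intervals, where each point mass counts as an interval. Such unions form a class of Vapnik–Chervonenkis dimension $8K$. The supremum $\Delta_N$ of $|F_N-F^*|$ over this class therefore satisfies $\mathbb E\Delta_N\le C(K/N)^{1/2}$ (Devroye and Lugosi, 2001, Chapters 3–4).

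For $\delta>0$, let $S'$ be the closed $\delta/K$-neighbourhood of $S$, which belongs to the same class. The optimal coupling and Markov's inequality give $\hat F(S)\le F_N(S')+(KW/\delta)^2$. Consequently
$$\mathrm{TV}(\hat G)\le(KW/\delta)^2+\Delta_N+8\delta\sup_xf^*(x).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

## 4 Conclusion

For univariate normal mixtures, minimizing the 2-Wasserstein distance limits the weight of a collapsed subpopulation to $1/N$, but it does not prevent collapse. When $(\log N)^3\ll K\le N$, the number of point masses is of exact order $K/\log(eN/K)$. They rule out consistency in $L_2$ throughout this range, while consistency in total variation persists exactly as long as $K=o(N)$. Our results concern global minimizers. They leave open the limiting probability of degeneracy when $K^*<K=O((\log N)^3)$, and the corresponding counts for other location-scale families.

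## Appendix

**Cutting a mixture: proof of Lemma 2.4.** Point masses of $\beta'$ at $s$ and $t$ need at most two subpopulations. We may therefore assume that $\beta'$ is the restriction of $\beta$ to $(s,t)$.

Let $\Lambda=20\sqrt{\log N}$, and let $\rho(\mu)$ be the distance from $\mu$ to $\{s,t\}$. Call $(\mu,\sigma)$ *clear* if $\rho(\mu)\ge\Lambda\sigma$. A clear normal distribution gives $(s,t)$ a probability within $2N^{-200}$ of $\mathbb 1(s<\mu<t)$.

Suppose that a subpopulation $(\mu,\sigma)$ is not clear. Let $M$ be a Brownian motion started at $\mu$, and let $\tau$ be the first time at which
$$\rho(M_\tau)=\Lambda(\sigma^2-\tau)^{1/2}.$$
By continuity $\tau\le\sigma^2$. The strong Markov property gives
$$F(\cdot|\mu,\sigma)=\mathbb E\,F\big(\cdot\,\big|\,M_\tau,(\sigma^2-\tau)^{1/2}\big).$$
Up to time $\tau$ the path stays in $\{\rho\le\Lambda N\}$, so $|M_\tau-\mu|\le4\Lambda N$.

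We have now written $\beta$ as a possibly continuous mixture of clear distributions. Let $\beta_1$ be the part with locations in $(s,t)$. In total variation norm, $\|\beta'-\beta_1\|\le4N^{-199}$. The measure $\beta_1$ consists of at most $m$ original subpopulations, together with mixtures over $\sigma\in(0,N]$ of the laws of
$$s+\sigma(\Lambda+Z)\qquad\text{and}\qquad t-\sigma(\Lambda+Z),$$
where $Z$ is standard normal.

We discretize these two mixtures by local moment matching, as is done for location mixtures in Ghosal and van der Vaart (2001) and Ma et al. (2024). With $z=1/\sigma$, the density of $\sigma(\Lambda+Z)$ is $p_z(y)=zf_0(zy-\Lambda)$, an entire function of $z$. If $z_0>0$ and $z=a+ib$ satisfies $|z-z_0|\le z_0/2$, then $b^2\le a^2/3$. Hence
$$\int|p_z(y)|\,dy=\frac{|z|}{\sqrt{a^2-b^2}}\exp\Big\{\frac{\Lambda^2b^2}{2(a^2-b^2)}\Big\}\le\sqrt2\,N^{100}.$$
By Cauchy's estimate, the Taylor polynomial of degree $r$ about $z_0$ approximates $p_z$ in $L_1$ within $\sqrt2N^{100}2^{-r}$, for all $|z-z_0|\le z_0/4$.

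Partition $[N^{-1},N^{20}]$ into $O(\log N)$ intervals, each contained in a set $[3z_0/4,5z_0/4]$. On each interval, Carathéodory's theorem replaces the mixing measure of $z$ by one with at most $r+1$ support points and the same moments of orders $0,\dots,r$. Take $r=\lceil C\log N\rceil$ with $C$ large. The resulting measure $\beta_2$ satisfies $\|\beta_1-\beta_2\|\le N^{-199}$.

Match the mass of $\beta'$ by scaling $\beta_2$ down or by adding a point mass at zero. This gives $\beta_3$ with $\|\beta'-\beta_3\|\le10N^{-199}$. All locations and scales are at most $N^2$ in absolute value, so both measures have fourth moment at most $CN^9$. Leaving their common part in place and using the Cauchy–Schwarz inequality, we get
$$\mathbb W(\beta',\beta_3)\le2\int y^2\,d|\beta'-\beta_3|\le CN^{-95}.$$

Finally, collapse the parts of the two mixtures with $\sigma<N^{-20}$ onto $s$ and $t$, respectively. This costs at most $2N^{-39}(1+\Lambda^2)$ and leaves $m+O((\log N)^2)$ subpopulations. The triangle inequality completes the proof. ∎

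**Cost of a block: proof of Lemma 2.5.** Fix an inner block $B=(a,b]$. Put $n=|B|$ and $S_j=\Gamma_{a+j}-\Gamma_a$. We work on the event on which (8) and (9) hold. There, the map
$$v\mapsto H(\Gamma_a+v),\qquad0\le v\le S_n,\tag{12}$$
sends $S_j$ to $x_{a+j}$ and multiplies squared distances by a factor of order $1/(n^2L)$. It sends Lebesgue measure to the restriction of $\Gamma_{N+1}F^*$ to $[x_a,x_b]$.

Each further event used below fails with probability $O(1/J)$. Since $L/J\to0$, a union bound covers all blocks.

*Conclusion 1.* By Chebyshev's inequality, $\sum_{j\in B}\varepsilon_j^2\le3n$ except with probability $O(1/n)$. Also $n\ge cJ$ by (7). The claim follows from (9).

*Conclusion 2.* If $n\le m$, then $d_B(m)=0$. Otherwise put
$$l=\lceil4n/m\rceil,\qquad r=\lceil n/l\rceil,\qquad\delta=l^{-1/2},\qquad u_i=\min(il,n).$$
Then $m/5\le r\le m/4+1$. Define
$$\tilde q(u)=\min_{0\le i\le r}\{S_{u_i}+(1+\delta)(u-u_i)_+\},\qquad0\le u\le n.$$
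This function is continuous and piecewise linear, with slopes $0$ and $1+\delta$ and values in $[0,S_n]$. It is the quantile function of a measure made of a constant density on an interval and at most $r+1$ point masses.

For $0\le i<r$ and $1\le s\le i$, let
$$V_i=\sup_{u_i<u\le u_{i+1}}\big|S_{\lceil u\rceil}-S_{u_i}-(1+\delta)(u-u_i)\big|,\qquad R_{is}=\{S_{u_i}-S_{u_{i-s}}-(1+\delta)sl\}_+.$$
Let $u_i<u\le u_{i+1}$. In the minimum defining $\tilde q(u)$, the term with index $i$ is within $V_i$ of $S_{\lceil u\rceil}$. Terms with a larger index are at least $S_{\lceil u\rceil}$. The term with index $i-s$ falls below the term with index $i$ by at most $R_{is}$. Hence
$$\int_0^n\{\tilde q(u)-S_{\lceil u\rceil}\}^2du\le2l\,\Xi,\qquad\Xi=\sum_iV_i^2+\sum_s\sum_{i\ge s}R_{is}^2.$$

The $V_i$ are independent, and $\mathbb EV_i^4\le Cl^2$ by Doob's inequality. Since $\mathbb E\exp\{\theta(\varepsilon_1-1)\}\le\exp(\theta^2)$ for $0\le\theta\le1/2$,
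$$\mathbb E\exp\big[(\delta/2)\{S_{sl}-(1+\delta)sl\}\big]\le\exp(-s/4).$$
It follows that $\mathbb ER_{is}^4\le Cl^2\exp(-s/4)$. Moreover, $R_{is}$ and $R_{i's}$ are independent when $|i-i'|\ge s$. So $\sum_iR_{is}^2$ has mean at most $Crl\exp(-s/8)$ and standard deviation at most $Cl\sqrt{rs}\exp(-s/8)$.

Summing over $s$, we find that $\Xi$ has mean at most $Crl$ and standard deviation at most $Cl\sqrt r$. Except with probability $O(1/r)$, therefore,
$$\int_0^n\{\tilde q(u)-S_{\lceil u\rceil}\}^2du\le Crl^2\le Cn^2/m.$$

Apply the map (12). We obtain a measure whose transport cost to the observations of $B$ is at most $C/(Lm)$. It consists of at most $r+1$ point masses and the restriction of $(1+\delta)^{-1}\Gamma_{N+1}F^*$ to an interval. By Lemma 2.4, this restriction can be replaced by a $(K^*+P)$-mixture at cost at most $N^{-20}$. Since $r+1+K^*+P\le m$ for large $N$, Conclusion 2 follows.

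*Conclusion 3.* Let $\beta$ be any $m$-mixture of mass $n$. Move its mass outside $[x_a,x_b]$ to the nearest endpoint, which does not increase the transport cost. Pull the result back through (12), and let $\tilde q$ now denote the quantile function so obtained. It suffices to show, simultaneously for all $\beta$, that
$$\int_0^n\{\tilde q(u)-S_{\lceil u\rceil}\}^2du\ge cn^2/m.\tag{13}$$

By Property 3, the density of the continuous part of $\beta$ crosses $\Gamma_{N+1}f^*$ at most $2(m+K^*)$ times. In $[0,S_n]$, mark the preimages of these crossings, the point masses and the two endpoints. For large $N$ there are at most $4m$ marks. Between consecutive marks, the pulled-back measure has a density that is everywhere at least one or everywhere at most one. Thus $\tilde q(u)-u$ is monotone while $\tilde q(u)$ stays between consecutive marks. It is also monotone while $\tilde q(u)$ stays at a mark. Hence $\tilde q(u)-u$ has at most $8m$ monotone pieces.

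Consider a cell of $3l$ consecutive ranks, for an integer $l$ to be chosen. Call the cell *peaked* if the average of $S_{\lceil u\rceil}-u$ over its middle third exceeds the average over each outer third by at least $\sqrt l$. These two differences depend only on the exponential variables within the cell. After division by $\sqrt l$, they converge in law to a nonsingular bivariate normal distribution. So there are absolute constants $l_0$ and $\pi_0>0$ such that a cell is peaked with probability at least $\pi_0$ whenever $l\ge l_0$.

Choose $l=\lfloor\pi_0n/(200m)\rfloor$, which is at least $l_0$ when $n\ge Cm$. There are $r=\lfloor n/(3l)\rfloor\ge32m/\pi_0$ disjoint cells, and they are peaked independently. Except with probability $O(1/m)$, at least $16m$ of them are peaked. Whatever $\beta$ is, $\tilde q(u)-u$ is then monotone on at least $8m$ peaked cells.

The middle average of a monotone function cannot exceed both outer averages. On each such cell, therefore, the averages of $\tilde q(u)$ and $S_{\lceil u\rceil}$ differ by at least $\sqrt l/2$ on one of the thirds. By Jensen's inequality, the cell contributes at least $l^2/4$ to the integral in (13). The total is at least $2ml^2\ge cn^2/m$, as required. ∎
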